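# Optimal matrix-operation complexity for Procrustes problems on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton–Schulz iteration doubles the number of correct digits of an orthogonal factor with two matrix products. We prove that minimization on the Stiefel manifold admits no comparable method among algorithms that apply products, inverses, and Cholesky factorizations to linear combinations of the data and of earlier results. For the unbalanced Procrustes problem with large condition number $\kappa$, reducing the error of a warm start by a small factor $\varepsilon$ takes $\Theta(\sqrt\kappa\log(1/\varepsilon))$ such operations in the worst case over all dimensions. A second-order landing method attains this bound. The lower bound holds for arbitrary scalar coefficients on a single instance of exponential size. It holds in polynomial dimension if $\varepsilon\le\kappa^{-3}$, the coefficients are continuous in the data, and the computation stays bounded. Unit-cost square roots and positive definite Sylvester solves lower it by at most a factor $O(\log\log K)$, where $K$ bounds the coefficients, matrices, and inverses that occur. If the Lagrangian is $1/\kappa$-strongly convex, however, these additional operations yield a preconditioned landing method of cost $O(\kappa^{1/4}\log(\kappa/\varepsilon))$.

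## 1. Introduction

This paper concerns the quadratic problem

$$
\min\ f(X):=\tfrac12\langle X,AX\rangle-\langle B,X\rangle\quad\text{s.t.}\quad X\in\mathrm{St}(p,n):=\{X\in\mathbb R^{n\times p}:X^\top X=I_p\},\tag{1.1}
$$

where $A$ is symmetric. Adding a multiple of the identity to $A$ changes $f$ by a constant on the Stiefel manifold, so (1.1) is equivalent to the orthogonal Procrustes problem [6].

In the *balanced* case $p=n$, the solution is the polar factor of $B$. If the singular values of $B$ lie in $[1/\kappa,1]$, the Newton–Schulz iteration computes it to spectral-norm accuracy $\varepsilon$ with $O(\log\kappa+\log\log(1/\varepsilon))$ matrix products [8]. We determine the corresponding local cost in the *unbalanced* case $p<n$.

### 1.1. Related work and motivation

Landing methods [1] replace the retractions of Riemannian optimization [2] by matrix products. Su and Huang [21] showed that one Newton–Schulz step per iteration preserves the local linear rate of Riemannian gradient descent. Goyens and Feppon [7] obtained quadratic convergence through a link with sequential quadratic programming. Xiong, Gao, and Absil [23] obtained it by adding a Newton–Schulz normal component to a tangent component that solves a corrected Newton equation.

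These quadratic rates count outer iterations. In [23], the normal component costs two products, whereas the tangent equation is passed to a Krylov solver, and preconditioning is left for future work. This raises the question of whether the tangent component has a Newton–Schulz iteration of its own. More generally, can a preconditioner, a doubling scheme, or any other method converge superlinearly in the number of matrix operations?

The available lower bounds do not settle this. Oracle bounds [14, 15] already apply to linear systems, where algorithms that multiply the data matrices beat them exponentially. The NP-hardness of the unbalanced problem, due to Shu [20], concerns the global search rather than the refinement of a warm start. Bounds for noncommutative circuits [16, 17, 19] concern the exact evaluation of polynomials, with coefficients that do not depend on the input.

The work closest in technique is that of Kressner and Uschmajew [13]. They bound the rank growth along an iteration and deduce that solutions of multiterm matrix equations have decaying singular values. We argue in the opposite direction, from slow decay to a lower bound for all iterations.

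### 1.2. Contributions

We study *matrix programs* (Definition 2.2). An *elementary* program uses products, inverses, and Cholesky factorizations. An *extended* program may also take square roots and solve positive definite Sylvester equations. Linear combinations and scalar computations are free. The data have norm at most one, the Riemannian Hessian at the solution is at least $1/\kappa$, and the goal is to reduce the initial error by a factor $\varepsilon$. For large $\kappa$ and small $\varepsilon$, put

$$\ell:=\sqrt\kappa\,\log(1/\varepsilon).$$

First, we construct one instance, of dimension $e^{O(\ell)}$, on which every elementary program needs $\Omega(\ell)$ operations, however its coefficients are chosen (Theorem 5.2). The instance has a unique global minimizer, and the initial point can be arbitrarily close to it. Extended programs whose runs are bounded by $K$ need $\Omega(\ell/\log\log K)$ operations.

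Second, we remove the exponential dimension. For bounded programs with continuous coefficients and $\varepsilon\le\kappa^{-3}$, the same bounds hold once $n\ge4p$ and $p\ge C\ell^3$ (Theorem 5.4). Consequently, one uniformly superlinear step of this kind needs $\Omega((p/\log\log K)^{1/3})$ operations, even if polar retractions and Sylvester solves have unit cost (Corollary 5.5).

Third, we give upper bounds from a warm start (Theorem 6.2). A variant of the method of [23] with a standard Chebyshev inner solver uses $O(\ell)$ products, and is therefore optimal. If the Lagrangian is $1/\kappa$-strongly convex, a preconditioned variant uses only $O(\kappa^{1/4}\log(\kappa/\varepsilon))$ extended operations.

The proofs draw on several known ideas. We measure progress by a variant of displacement rank [10]. The hard equation contains the tridiagonal matrix of [15], and it encodes the inner product of two bit strings by a clock construction [12]. Communication protocols were similarly encoded in Hamiltonians in [3]. Treating continuous parameter selection topologically is familiar from nonlinear approximation [5].

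### 1.3. Notation

We write $\langle U,V\rangle=\mathrm{tr}(U^\top V)$ and $\mathrm{sym}(U)=(U+U^\top)/2$. The Frobenius and spectral norms are $\|\cdot\|_{\rm F}$ and $\|\cdot\|_2$. Linear operators on matrices carry the norm $\|\cdot\|$ and the order $\preceq$ induced by $\langle\cdot,\cdot\rangle$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants in $O(\cdot)$ are also absolute.

### 1.4. Organization

Section 2 defines the model. Section 3 constructs a matrix equation whose solution is expensive to approximate, and Section 4 embeds it in (1.1). The lower and upper bounds are proved in Sections 5 and 6. Section 7 concludes.

## 2. Matrix programs

For $X\in\mathbb R^{n\times p}$, define

$$
M(X)=\mathrm{sym}(X^\top(B-AX)),\qquad \mathcal S_X[V]=AV+VM(X),\qquad \Pi_X[V]=V-X\,\mathrm{sym}(X^\top V).
$$

If $X\in\mathrm{St}(p,n)$, then $\Pi_X$ is the orthogonal projector onto the tangent space $\mathrm T_X$. The restriction $\mathcal H_X$ of $\Pi_X\mathcal S_X$ to $\mathrm T_X$ is the Riemannian Hessian for the Euclidean metric [2], and $\mathcal S_X$ is the Hessian of the Lagrangian.

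A feasible point $\bar X$ is stationary if and only if $A\bar X+\bar XM(\bar X)=B$. If $\bar X+V$ is also feasible, then $\mathrm{sym}(\bar X^\top V)=-V^\top V/2$. At a stationary point this gives the exact identity

$$
f(\bar X+V)-f(\bar X)=\tfrac12\langle V,\mathcal S_{\bar X}[V]\rangle.\tag{2.1}
$$

**Definition 2.1 (problem class).** The class $\mathcal P_{n,p}(\kappa,r)$ consists of the triples $(A,B,X_0)$ with $\|A\|_2,\|B\|_2\le1$ and $X_0\in\mathrm{St}(p,n)$ for which (1.1) has a unique global minimizer $X_\star$, and

$$\mathcal H_{X_\star}\succeq\kappa^{-1}\mathrm{Id},\qquad 0<\|X_0-X_\star\|_{\rm F}\le r.$$

A matrix $X$, feasible or not, is *$\varepsilon$-accurate* if $\|X-X_\star\|_{\rm F}\le\varepsilon\|X_0-X_\star\|_{\rm F}$.

In this class $\|\mathcal S_X\|\le3$ on the manifold, so the Hessian at $X_\star$ has condition number at most $3\kappa$.

**Definition 2.2 (matrix program).** A program starts with the registers $A,B,X_0,I_n,I_p$. An *operand* is a real linear combination of registers and transposed registers of one size. Each of $s\ge1$ steps forms operands $U,V,W$ and stores one of the following in a new register:

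1. $UV$, $U^{-1}$, or the upper triangular Cholesky factor of $\mathrm{sym}(U)\succ0$;
2. the positive definite square root of $\mathrm{sym}(U)\succ0$, or the solution $Z$ of $\mathrm{sym}(U)Z+Z\,\mathrm{sym}(V)=W$ with $\mathrm{sym}(U),\mathrm{sym}(V)\succ0$.

The output is an $n\times p$ operand, and $s$ is the *length*. The program is *elementary* if it uses only item 1, and *extended* in general.

A *run* is an execution on one instance, with given coefficients, in which every step is defined. For $K\ge16$, a run is *$K$-bounded* if $K$ bounds the absolute values of the coefficients, the spectral norms of all operands and registers, and the spectral norms of the inverses of all matrices required to be invertible or positive definite.

The coefficients may depend on the instance in any way. Hence every execution of a method with inner products, line searches, or stopping tests is a run. The methods of [23] with Krylov inner solvers are elementary, as are QR and Cayley retractions. Polar factors and sign functions of symmetric matrices take $O(1)$ extended steps.

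The model excludes entrywise products, random auxiliary matrices, eigenvector bases, and the formation of the Hessian as a matrix of order $np$. Our results count matrix operations and are not lower bounds for general arithmetic algorithms.

## 3. The off-diagonal part

This section shows that a program can build up the singular values of an off-diagonal block only at a limited speed. It then exhibits a matrix equation whose solution has many significant singular values.

### 3.1. Growth along a program

Split the coordinates of $\mathbb R^n$ and of $\mathbb R^p$ into an initial and a final group, and let $J=\mathrm{diag}(I,-I)$ on either space. Define

$$
\partial U:=\tfrac12(JU-UJ)=\begin{bmatrix}0&U_{12}\\-U_{21}&0\end{bmatrix}.
$$

This map is linear and satisfies

$$
\partial(U^\top)=-(\partial U)^\top,\qquad\partial(UV)=(\partial U)V+U\,\partial V,\qquad\partial(U^{-1})=-U^{-1}(\partial U)U^{-1}.\tag{3.1}
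$$

Let $\nu_q(U)=\sum_i\sigma_i(U)^q$ for $0<q\le1$, where the $\sigma_i$ are the singular values, and let $\nu_0(U)=\operatorname{rank}U$. Then

$$
\nu_q(U+V)\le\nu_q(U)+\nu_q(V),\qquad \nu_q(PUQ)\le(\|P\|_2\|Q\|_2)^q\,\nu_q(U).\tag{3.2}
$$

For $q>0$, the first inequality is Rotfel'd's theorem [4].

**Lemma 3.1.** *Let $K\ge16$ and $q=1/\log K$. If $U,V$ are symmetric with spectra in $[1/K,K]$ and $UZ+ZV=W$, then $\nu_q(Z)\le C(\log K)^2\nu_q(W)$.*

*Proof.* Cover $[1/K,K]$ by $O(\log K)$ disjoint intervals $[a,2a)$ with $a\ge1/K$. Let $P$ be the spectral projector of $U$ for one of them, and put $\mu=3a/2$. Then

$$
PZ=\sum_{j\ge0}(\mu I-U)^jP\,W\,(V+\mu I)^{-j-1}.
$$

In the $j$th term, the norms of the factors on the two sides of $W$ have product at most $3^{-j}K$. Since $K^q=e$ and $1-3^{-q}\ge2q/3$, (3.2) gives $\nu_q(PZ)\le Cq^{-1}\nu_q(W)$. Summing over the intervals proves the claim. ∎

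**Proposition 3.2 (growth bound).** *Suppose that $\partial A=0$ and $\partial X_0=0$. The output $X$ of a run of length $s$ satisfies*

$$\nu_q(\partial X)\le\Gamma^{s+1}\nu_q(\partial B),$$

*where $(q,\Gamma)=(0,5)$ for elementary runs, and $(q,\Gamma)=(1/\log K,\,C(\log K)^2)$ for $K$-bounded extended runs.*

*Proof.* Let $w$ be the sum of $\nu_q(\partial\,\cdot)$ over the current registers. Initially $w=\nu_q(\partial B)$. Every operand $U$, as well as the symmetric part of a square operand, satisfies $\nu_q(\partial U)\le2w$ in the first case and $\nu_q(\partial U)\le2ew$ in the second.

Products and inverses are controlled by (3.1). If $U=Z^\top Z$ is a Cholesky factorization, then $Z_{21}=0$ and $Z_{12}=Z_{11}^{-\top}U_{12}$. Hence an elementary step adds at most $4w$ to $w$ when $q=0$. In a $K$-bounded run it adds at most $Cw$, because each factor of norm at most $K$ costs $K^q=e$ in (3.2).

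If $UZ+ZV=W$, then

$$U\,\partial Z+(\partial Z)V=\partial W-(\partial U)Z-Z\,\partial V.$$

If $Z=U^{1/2}$, then $Z\,\partial Z+(\partial Z)Z=\partial U$. By Lemma 3.1, these steps add at most $C(\log K)^2w$. Thus each step multiplies $w$ by at most $\Gamma$, and forming the output costs one more factor. ∎

### 3.2. A hard matrix equation

**Definition 3.3.** Let $0<\delta\le1$. An operator

$$
\mathcal L[Z]=\sum_{i=1}^8H_iZQ_i+ZR,\qquad Z\in\mathbb R^{p_1\times p_2},
$$

is *$\delta$-admissible* if the $Q_i$ are orthogonal projectors with sum $I$, $0\preceq H_i\preceq2I$, and $\delta I\preceq R\preceq3I$. In this case $\delta\,\mathrm{Id}\preceq\mathcal L\preceq5\,\mathrm{Id}$.

Fix $\delta\le1/625$ and define $\omega>0$ by $2\cosh\omega=2+\delta$, so that $\sqrt\delta/2\le\omega\le\sqrt\delta\le1/25$. Fix an integer $k\ge1/\omega$, and put $L=3k$.

Let $e_0,\dots,e_L$ be the standard basis of $\mathbb R^{L+1}$. Label the standard basis of $\mathbb R^{4L}$ by $g_{j,b},h_{j,b}$, with $1\le j\le L$ and $b\in\{0,1\}$. Identify the eight indices $i$ with the triples $(\pi,b,\sigma)\in\{0,1\}^2\times\{\pm1\}$. Let $Q_{\pi,b,\sigma}$ project onto the span of the vectors $g_{j,b}+\sigma h_{j,b}$ with $j\equiv\pi\pmod2$. For $x,y\in\{0,1\}^L$, set

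$$
\begin{aligned}
H_{\pi,b,\sigma}(x)&=I-\sigma\sum_{j\equiv\pi\ (\mathrm{mod}\ 2)}(-1)^{bx_j}\big(e_{j-1}e_j^\top+e_je_{j-1}^\top\big),\\
R(y)&=(1+\delta)I-\sum_{j=1}^{L-1}\big(h_{j,y_j}g_{j+1,y_{j+1}}^\top+g_{j+1,y_{j+1}}h_{j,y_j}^\top\big).
\end{aligned}
$$

Each sum exchanges disjoint pairs of basis vectors up to sign, so it has norm at most one. These data therefore define a $\delta$-admissible operator $\mathcal L^{xy}$. Put $G^{xy}=e_0g_{1,y_1}^\top$ and $\chi_j=(-1)^{x_1y_1+\dots+x_jy_j}$, with $\chi_0=1$. Define the orthonormal matrices

$$
\psi_{2j-1}=\chi_{j-1}\,e_{j-1}g_{j,y_j}^\top,\qquad\psi_{2j}=\chi_j\,e_jh_{j,y_j}^\top\qquad(1\le j\le L).
$$

**Lemma 3.4.** *The solution of $\mathcal L^{xy}[Z]=G^{xy}$ is $Z^{xy}=\sum_{l=1}^{2L}z_l\psi_l$, where $z$ does not depend on $x,y$ and*

$$
\tfrac19\le\|z\|_2^2\le\tfrac k2,\qquad\tfrac12e^{-4k\omega}\le z_{2j}\le1\quad(j\le2k).
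$$

*Proof.* The matrix $Q_{\pi,b,+}-Q_{\pi,b,-}$ exchanges $g_{j,b}$ and $h_{j,b}$ for $j\equiv\pi$ and annihilates the other basis vectors. Hence $Z\mapsto Z-\sum_iH_iZQ_i$ exchanges $\psi_{2j-1}$ and $\psi_{2j}$. The map $Z\mapsto(1+\delta)Z-ZR$ exchanges $\psi_{2j}$ and $\psi_{2j+1}$ for $j<L$, and it annihilates $\psi_1$ and $\psi_{2L}$. With $\psi_0=\psi_{2L+1}=0$, we obtain

$$\mathcal L^{xy}[\psi_l]=(2+\delta)\psi_l-\psi_{l-1}-\psi_{l+1}.$$

Since $G^{xy}=\psi_1$, it follows that

$$
z_l=\frac{\sinh((2L+1-l)\omega)}{\sinh((2L+1)\omega)},\qquad e^{-l\omega}\big(1-e^{-2(2L+1-l)\omega}\big)\le z_l\le e^{-l\omega}.
$$

This gives the bounds on $z_{2j}$ and $\|z\|_2^2\le1/(2\omega)\le k/2$. Finally, $(2+\delta)z_1=1+z_2$ gives $z_1\ge1/3$. ∎

We now assemble all these equations into one. The *full equation* $\mathcal L[Z]=G$ has the coefficient matrices $\bigoplus_xH_i(x)$, $\bigoplus_yQ_i$, and $\bigoplus_yR(y)$, and the $(x,y)$ block of $G$ is $2^{-L}G^{xy}$. The operator is $\delta$-admissible, and $G$ has rank one and unit norm. The solution $Z_\star$ has blocks $2^{-L}Z^{xy}$, so $\|Z_\star\|_{\rm F}=\|z\|_2$.

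**Proposition 3.5 (singular values of approximate solutions).** *If*

$$
\|Z-Z_\star\|_{\rm F}\le\tfrac18e^{-4k\omega}\|Z_\star\|_{\rm F},\tag{3.3}
$$

*then $\nu_q(Z)\ge2^{k/8}$ for every $q\in[0,1]$.*

*Proof.* For $k<j\le2k$, consider the submatrix with rows $(x,e_j)$ and columns $(y,h_{j,y_j})$, where $x,y$ range over $\{0,1\}^L$. In $Z_\star$ its entries are $2^{-L}z_{2j}\chi_j$. It is thus $2^{-L}z_{2j}$ times the Kronecker product of a Hadamard matrix of order $2^j$ and the all-ones matrix of order $2^{L-j}$. It has exactly $2^j$ nonzero singular values, each equal to $2^{-j/2}z_{2j}$.

These $k$ submatrices are disjoint. By (3.3) and Lemma 3.4, the squared error on one of them is at most $e^{-8k\omega}/128\le z_{2j}^2/32$. Mirsky's inequality [4] states that $\sum_i(\sigma_i(U)-\sigma_i(V))^2\le\|U-V\|_{\rm F}^2$. Hence that submatrix of $Z$ has at least $2^{j-1}$ singular values not smaller than $2^{-j/2-1}z_{2j}$. This threshold is at most one, so

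$$
\nu_q(Z)\ge2^{j/2-2}z_{2j}\ge2^{k/2-3}e^{-4k\omega}\ge2^{k/4-3}\ge2^{k/8},
$$

where we used $\omega\le1/25$ and $k\ge25$. ∎

## 4. The hard Procrustes instances

We show that every admissible operator arises from the Newton equation of (1.1) at a global minimizer. The Lagrangian Hessian has only two terms. The other terms of $\mathcal L$ appear as Schur complements, one for each eigenvalue of the multiplier.

### 4.1. The embedding

Let $\mathcal L$ be $\delta$-admissible. The Cauchy matrix $(1/(i+j))_{i,j=1}^8$ is invertible. Hence there is an absolute constant $\eta\in(0,1]$ such that the symmetric matrices $F_j$ defined by

$$
\sum_{j=1}^8\frac{I-F_j}{i+j}=\eta H_i\qquad(1\le i\le8)
$$

satisfy $\|I-F_j\|_2\le1/2$. Put

$$\alpha_i=7+i-\sum_{j=1}^8\frac1{i+j}\in(0,15),\qquad\Theta=\eta R-\sum_i\alpha_iQ_i,\qquad\zeta=10^{-6}.$$

Define $\hat A=A_1\oplus A_2$, where

$$
A_1=\begin{bmatrix}7I&F_1^{1/2}&\cdots&F_8^{1/2}\\F_1^{1/2}&1\cdot I&&\\\vdots&&\ddots&\\F_8^{1/2}&&&8\cdot I\end{bmatrix},\qquad
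A_2=\begin{bmatrix}\Theta+\zeta^{-2}I&-\zeta^{-1}I\\-\zeta^{-1}I&I\end{bmatrix}.
$$

Thus $n=9p_1+2p_2$ and $p=p_1+p_2$, and these splittings define $\partial$. To reach a larger $n$, we may append an identity block to $A_1$, which affects none of the arguments in this section.

Let $E'\in\mathbb R^{n\times p_1}$ consist of the first $p_1$ coordinate vectors of the initial group. Let $E''\in\mathbb R^{n\times p_2}$ consist of the first $p_2$ coordinate vectors of the final group. Set

$$
X_0=[E',E''],\qquad\hat M=0\oplus\sum_iiQ_i,\qquad\hat B=\hat AX_0+X_0\hat M,\qquad\hat{\mathcal S}[V]=\hat AV+V\hat M.
$$

Then $X_0$ is stationary for the data $(\hat A,\hat B)$, with multiplier $\hat M$.

A Schur complement shows that $A_1\succeq I/2$, because $\frac32\sum_j(j-\frac12)^{-1}<\frac{13}2$. For a matrix $Y$ with row blocks $Y_1,Y_2$, put $D=\zeta^{-1}Y_1-Y_2$. Then

$$
\langle Y,A_2Y\rangle=\langle Y_1,\Theta Y_1\rangle+\|D\|_{\rm F}^2.\tag{4.1}
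$$

Since $\Theta\succeq-15I$ and $Y_1=\zeta(Y_2+D)$, this implies $A_2\succeq-I/2$. Hence $\Phi_i:=(\hat A+iI)^{-1}$ satisfies $0\prec\Phi_i\preceq2I$. By the choice of the $F_j$,

$$
P_i:=(E'^\top\Phi_iE')^{-1}=\alpha_iI+\eta H_i,\qquad\sum_iP_iZQ_i+Z\Theta=\eta\,\mathcal L[Z].\tag{4.2}
$$

**Proposition 4.1 (global quadratic growth).** *For every $X\in\mathrm{St}(p,n)$, the matrix $V=X-X_0$ satisfies $\langle V,\hat{\mathcal S}[V]\rangle\ge c\delta\|V\|_{\rm F}^2$.*

*Proof.* Write $X=[X',X'']$ and $V=[V',V'']$. Let $U$ be the rows of $V'$ in the initial group, and let $Y_1,Y_2$ be its row blocks in the final group. Define $D$ as above and $Z=-Y_1^\top$. Feasibility gives $X'^\top X''=0$ and $V'^\top V'=-2\,\mathrm{sym}(E'^\top V')$. Therefore

$$
X'^\top V''=Z,\qquad\|V'^\top V'\|_{\rm F}\le2\|U\|_{\rm F}.\tag{4.3}
$$

By (4.1),

$$
\langle V,\hat{\mathcal S}[V]\rangle=\langle U,A_1U\rangle+\|D\|_{\rm F}^2+\langle Z,Z\Theta\rangle+\sum_i\langle V''Q_i,\Phi_i^{-1}V''Q_i\rangle.\tag{4.4}
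$$

Put $\Xi_i=P_iZQ_i$, $W_i=V''Q_i-\Phi_iX'\Xi_i$, and $\Delta_i=X'^\top\Phi_iX'-P_i^{-1}$. Completing the square with (4.3) yields

$$
\langle V''Q_i,\Phi_i^{-1}V''Q_i\rangle=\langle W_i,\Phi_i^{-1}W_i\rangle+\langle Z,P_iZQ_i\rangle-\langle\Xi_i\Xi_i^\top,\Delta_i\rangle.\tag{4.5}
$$

It remains to absorb the last term. We have $\Delta_i=2\,\mathrm{sym}(E'^\top\Phi_iV')+V'^\top\Phi_iV'$, and $\Phi_iE'$ is supported in the initial group. Thus $\|\Delta_i\|_{\rm F}\le8\|U\|_{\rm F}$ by (4.3). Since $\|P_i\|_2\le17$, we also have $\|\Xi_i\Xi_i^\top\|_{\rm F}\le17^2\|Y_1^\top Y_1\|_{\rm F}$.

Next, $\|Y_1\|_2\le1$ because $Y_1$ is a submatrix of $X'$. Moreover,

$$\|Y_1^\top Y_2\|_{\rm F}^2\le\|Y_1^\top Y_1\|_{\rm F}\|Y_2^\top Y_2\|_{\rm F}\le\|V'^\top V'\|_{\rm F}^2.$$

It follows that

$$
\|Y_1^\top Y_1\|_{\rm F}=\zeta\|Y_1^\top(Y_2+D)\|_{\rm F}\le\zeta\big(2\|U\|_{\rm F}+\|D\|_{\rm F}\big).
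$$

As $64\cdot17^2\zeta<1/10$, the last terms in (4.5) sum to at most $\frac14\|U\|_{\rm F}^2+\frac12\|D\|_{\rm F}^2$ in absolute value. Combining (4.2), (4.4), and (4.5), we get

$$
\langle V,\hat{\mathcal S}[V]\rangle\ge\tfrac14\|U\|_{\rm F}^2+\tfrac12\|D\|_{\rm F}^2+\eta\delta\|Z\|_{\rm F}^2+\tfrac12\sum_i\|W_i\|_{\rm F}^2.
$$

The claim follows from $Y_2=\zeta^{-1}Y_1-D$ and $V''=\sum_i(W_i+\Phi_iX'\Xi_i)$. ∎

### 4.2. The perturbed minimizer

For $\|G\|_{\rm F}\le1$ and $|t|\le1$, put $\hat G=[0,E'G]$ and define the instance

$$
\mathcal I(\mathcal L,G,t):=\big(\hat A/\beta,\ (\hat B+t\hat G)/\beta,\ X_0\big).
$$

The absolute constant $\beta\ge1$ is chosen so that both data matrices have spectral norm at most one. For $t>0$ and $X=[X',X'']$, let

$$Z_t(X):=\eta\,t^{-1}E'^\top X''.$$

**Proposition 4.2 (reduction).** *There is an absolute constant $C_0$ with the following property. If $G\ne0$ and $0<t\le c\delta^2$, then $\mathcal I(\mathcal L,G,t)\in\mathcal P_{n,p}(C_0/\delta,\,Ct/\delta)$. Moreover, every $\varepsilon$-accurate $X$ with $\varepsilon\le1$ satisfies*

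$$
\|Z_t(X)-\mathcal L^{-1}[G]\|_{\rm F}\le C\big(\varepsilon\|\mathcal L^{-1}[G]\|_{\rm F}+t/\delta^3\big).\tag{4.6}
$$

*Proof.* We omit the factor $1/\beta$, write $\gamma=c\delta$ for the constant of Proposition 4.1, and put $\Pi=\Pi_{X_0}$. Letting $X\to X_0$ in that proposition gives $\Pi\hat{\mathcal S}\succeq\gamma\,\mathrm{Id}$ on $\mathrm T_{X_0}$.

We first solve the Newton equation at $X_0$. Let $Z=\eta^{-1}\mathcal L^{-1}[G]$. In the notation of the previous proof, define $\dot V$ by

$$U=0,\qquad Y_1=-Z^\top,\qquad Y_2=\zeta^{-1}Y_1,\qquad\dot V''=\sum_i\Phi_iE'P_iZQ_i.$$

Then $E'^\top\dot V''=Z$ and $E''^\top\dot V''=0$, so $\dot V$ is tangent. Also $\|\dot V\|_{\rm F}\le C\|Z\|_{\rm F}$. By (4.2),

$$
\hat{\mathcal S}[\dot V]=\big[-E''\Theta Z^\top,\ E'(G-Z\Theta)\big]=\hat G-X_0\begin{bmatrix}0&Z\Theta\\\Theta Z^\top&0\end{bmatrix}.
$$

Hence $\Pi\hat{\mathcal S}[\dot V]=\Pi[\hat G]$.

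Let $X_\star=X_0+V$ be any global minimizer of the perturbed problem. By (2.1) and Proposition 4.1, $\frac\gamma2\|V\|_{\rm F}^2\le t\langle\hat G,V\rangle$, so $\|V\|_{\rm F}\le2t/\gamma$. The multiplier at $X_\star$ is therefore $\hat M+\Sigma$ with $\|\Sigma\|_{\rm F}\le Ct/\gamma$. Stationarity reads

$$\hat{\mathcal S}[V]+X_0\Sigma+V\Sigma=t\hat G.$$

Applying $\Pi$ and using $\|V-\Pi[V]\|_{\rm F}\le\|V\|_{\rm F}^2/2$, we obtain

$$\|V-t\dot V\|_{\rm F}\le Ct^2/\gamma^3.$$

This implies (4.6), since $Z_t(X_0+t\dot V)=\mathcal L^{-1}[G]$. Also $V\ne0$, because $\Pi[\hat G]\ne0$.

Finally, let $W$ be either a tangent vector at $X_\star$ or the difference $\tilde X_\star-X_\star$ to another global minimizer. In the second case $\mathrm{sym}((\tilde X_\star+X_\star)^\top W)=0$. In both cases $\|W-\Pi[W]\|_{\rm F}\le(2t/\gamma)\|W\|_{\rm F}$, and therefore

$$
\langle W,\hat{\mathcal S}[W]+W\Sigma\rangle\ge(\gamma-Ct/\gamma)\|W\|_{\rm F}^2\ge\tfrac\gamma2\|W\|_{\rm F}^2.
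$$

The first case gives the Hessian bound. The second gives uniqueness, by (2.1). ∎

## 5. The lower bounds

Let $\kappa\ge\kappa_0$ and $\varepsilon\le\varepsilon_0$, where $\kappa_0$ is a large and $\varepsilon_0$ a small absolute constant, with $\kappa_0^{-3}\le\varepsilon_0$. We use Section 3.2 with

$$
\delta=C_0/\kappa,\qquad k=\Big\lfloor\frac{\log(1/\varepsilon)}{16\,\omega}\Big\rfloor.
$$

Then $\delta\le1/625$, $k\ge1/\omega$, $c\ell\le k\le C\ell$, and $e^{-4k\omega}\ge\varepsilon^{1/4}$. Both theorems of this section conclude that

$$
s\ge\begin{cases}c\,\ell&\text{in the elementary case},\\c\,\ell/\log\log K&\text{in the $K$-bounded extended case}.\end{cases}\tag{5.1}
$$

### 5.1. Arbitrary coefficients

**Lemma 5.1.** *Let $\mathcal L[Z]=G$ be the full equation and $0<t\le1$. If a run of length $s$ on $\mathcal I(\mathcal L,G,t)$ has an output $X$ for which $Z_t(X)$ satisfies (3.3), then (5.1) holds.*

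*Proof.* Here $\partial A=0$ and $\partial X_0=0$, and the only nonzero singular value of $\partial B$ is $t/\beta$. The matrix $E'^\top X''$ is a submatrix of $\partial X$. Propositions 3.2 and 3.5 give

$$
2^{k/8}\le\nu_q(Z_t(X))\le(\eta/t)^q\,\Gamma^{s+1}(t/\beta)^q\le\Gamma^{2s}.
$$

Taking logarithms proves (5.1). ∎

**Theorem 5.2 (lower bound for arbitrary coefficients).** *Let $\kappa\ge\kappa_0$, $\varepsilon\le\varepsilon_0$, and $r>0$. There is an instance in $\mathcal P_{n,p}(\kappa,r)$, with $n\le e^{C\ell}$, on which every run with an $\varepsilon$-accurate output satisfies (5.1).*

*Proof.* Take the full equation and $t=c\min\{\varepsilon\delta^3,r\delta\}$. By Proposition 4.2, $\mathcal I(\mathcal L,G,t)$ lies in $\mathcal P_{n,p}(\kappa,r)$, with $n=(17L+9)2^L$. Since $\|Z_\star\|_{\rm F}\ge1/3$, an $\varepsilon$-accurate $X$ satisfies

$$\|Z_t(X)-Z_\star\|_{\rm F}\le C\varepsilon\|Z_\star\|_{\rm F}\le\tfrac18\varepsilon^{1/4}\|Z_\star\|_{\rm F}.$$

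This implies (3.3), so Lemma 5.1 applies. ∎

The instance is fixed before the coefficients are chosen. The theorem therefore applies even when they are tuned with full knowledge of $X_\star$.

### 5.2. Continuous coefficients and polynomial dimension

An algorithm on small instances could use different coefficients for each pair $(x,y)$. The next lemma lets us force it to use the same coefficients for all pairs.

**Lemma 5.3.** *Let $\theta:[0,1]^{d+1}\to\mathbb R^d$ be continuous. There are an index $i$ and a value $\bar\theta$ such that the $i$th coordinate maps $\theta^{-1}(\bar\theta)$ onto $[0,1]$.*

*Proof.* Lebesgue's covering theorem [9] states that if each point of $[0,1]^{d+1}$ lies in at most $d+1$ members of a finite open cover, then some member meets two opposite faces.

Cover $\mathbb R^d$ by open sets of diameter at most $1/j$, with each point in at most $d+1$ of them. The connected components of their preimages form an open cover of the cube with the same multiplicity bound. Applying the theorem to a finite subcover, we find a component that meets two opposite faces. Some coordinate maps this component onto $[0,1]$. Along a subsequence $j\to\infty$, that coordinate is fixed and the images of the components converge to a point $\bar\theta$. Compactness of the cube gives the claim. ∎

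A *continuous algorithm* on $\mathcal P_{n,p}(\kappa,r)$ is a fixed sequence of $s$ steps in which $d$ coefficients are continuous functions of the instance and the others are constant. No further restriction is placed on these functions. Counting all coefficients gives $d\le2(3s+1)(s+5)\le48s^2$.

**Theorem 5.4 (lower bound in polynomial dimension).** *Let $\kappa\ge\kappa_0$, $\varepsilon\le\kappa^{-3}$, $r>0$, and $n\ge4p$. Suppose that all runs of a continuous algorithm on $\mathcal P_{n,p}(\kappa,r)$ are $K$-bounded and have $\varepsilon$-accurate outputs. If $p\ge C(d+1)\ell$, or if $p\ge C\ell^3$, then (5.1) holds. In the elementary case the bound does not depend on $K$.*

*Proof.* We may assume $s\le\ell$. Then $m:=d+1\le49\ell^2$, so either hypothesis gives $p\ge m(5L+1)$. Write $\mathcal I^{xy}(t)=\mathcal I(\mathcal L^{xy},G^{xy},t)$.

We use repeatedly that runs split along direct sums. If an instance is a direct sum, then so is every register, and each summand is the run with the same coefficients on the corresponding smaller instance. The whole run is defined, or $K$-bounded, if and only if all these runs are. The summands may be interleaved, each keeping its induced order of coordinates, so this also holds for Cholesky factors.

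*Step 1: one choice of coefficients for all pairs.* The $Q_i$ do not depend on $(x,y)$, and admissibility is a convex condition on the $H_i$ and $R$. Hence there is a piecewise linear path $(\mathcal L_u,G_u)$, $u\in[0,1]$, through all pairs $(\mathcal L^{xy},G^{xy})$, with $\mathcal L_u$ $\delta$-admissible and $0<\|G_u\|_{\rm F}\le1$.

For $\tau\in[0,1]^m$, take the direct sums of the coefficient matrices of $\mathcal L_{\tau_1},\dots,\mathcal L_{\tau_m}$, with right-hand side $m^{-1/2}\bigoplus_iG_{\tau_i}$. Append columns on which $Q_1=R=I$ and $G=0$ until $p_1+p_2=p$. Since $p_1=m(L+1)\le p/4$, we have $9p_1+2p_2\le n$. For all small $t>0$, Proposition 4.2 thus yields instances in $\mathcal P_{n,p}(\kappa,r)$ that depend continuously on $\tau$. Their $i$th direct summand is $\mathcal I(\mathcal L_{\tau_i},G_{\tau_i},t')$, where $t'=t/\sqrt m$.

Apply Lemma 5.3 to the $d$ variable coefficients, viewed as functions of $\tau$. We obtain one vector $\theta_t$ such that, for every $(x,y)$, the algorithm uses $\theta_t$ on some instance having $\mathcal I^{xy}(t')$ as a summand. The run with coefficients $\theta_t$ on $\mathcal I^{xy}(t')$ is therefore $K$-bounded. For small $t$, restricting (4.6) to this summand shows that its output $X$ satisfies

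$$
\|Z_{t'}(X)-Z^{xy}\|_{\rm F}\le\frac{C\sqrt m\,\varepsilon}{\delta}\le C\varepsilon^{1/2}\log(1/\varepsilon)\le\tfrac1{48}e^{-4k\omega}.\tag{5.2}
$$

Here we used $\sqrt m\le7\ell$ and $\kappa^{3/2}\le\varepsilon^{-1/2}$.

*Step 2: linearization.* Choose a sequence $t\to0$ along which $\theta_t$ converges to some $\theta$. By induction over the steps, the run with coefficients $\theta$ on $\mathcal I^{xy}(0)$ is defined and $K$-bounded. All operations are smooth on open domains. Hence the output $X^{xy}(\theta',t')$ on $\mathcal I^{xy}(t')$ is smooth in $(\theta',t')$ near $(\theta,0)$. It is block diagonal whenever $t'=0$. Passing to the limit in (5.2) therefore gives

$$
\|\dot Z^{xy}-Z^{xy}\|_{\rm F}\le\tfrac1{48}e^{-4k\omega},\qquad\dot Z^{xy}:=\lim_{t\to0}Z_t\big(X^{xy}(\theta,t)\big).\tag{5.3}
$$

*Step 3: passage to the full equation.* Run the same steps, with the fixed coefficients $\theta$, on the large instance $\mathcal I(\mathcal L,G,t)$ of the full equation. At $t=0$ this instance is a direct sum of pieces indexed by $x$ alone or by $y$ alone. Each piece is a summand of some $\mathcal I^{xy}(0)$. The run is thus $K$-bounded at $t=0$, and $2K$-bounded for small $t$. Denote its output by $X(t)$.

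The derivative of $X(t)$ at $t=0$ is linear in $G$. If $G$ is replaced by the matrix whose only nonzero block is $G^{xy}$, in position $(x,y)$, the instance becomes the direct sum of $\mathcal I^{xy}(t)$ and pieces independent of $t$. By linearity, $\lim_{t\to0}Z_t(X(t))$ has blocks $2^{-L}\dot Z^{xy}$. By (5.3), its distance to $Z_\star$ is at most

$$\tfrac1{48}e^{-4k\omega}\le\tfrac1{16}e^{-4k\omega}\|Z_\star\|_{\rm F}.$$

Hence (3.3) holds for small $t>0$, and Lemma 5.1 completes the proof. ∎

Call an algorithm *uniformly superlinear* if, for every $\varepsilon>0$, its outputs are $\varepsilon$-accurate on $\mathcal P_{n,p}(\kappa,r')$ for some $r'>0$. This includes any step that is quadratically convergent with constants depending only on $n,p,\kappa$.

**Corollary 5.5 (cost of a superlinear step).** *Let $\kappa\ge\kappa_0$ and $n\ge4p$. A uniformly superlinear continuous algorithm with $K$-bounded extended runs on $\mathcal P_{n,p}(\kappa,r)$ has length*

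$$s\ge c\,(p/\log\log K)^{1/3}.$$

*Proof.* Restrict the algorithm to the subclass with $\kappa=\kappa_0$. Choose $\varepsilon$ so that $\ell=C_1s\log\log K$, where the absolute constant $C_1$ is so large that $\varepsilon\le\kappa_0^{-3}$ and (5.1) fails. After shrinking $r$, all outputs are $\varepsilon$-accurate. Theorem 5.4 then forces $p<C(d+1)\ell\le Cs^3\log\log K$. ∎

## 6. Second-order landing methods

We now match the lower bound, and then improve on it under a convexity assumption. Abbreviate the operators at $X_0$ by $\Pi_0,\mathcal S_0,\mathcal H_0$, and those at $X_\star$ likewise. Put $g(X)=AX-B+XM(X)$. Given an approximate inverse $\mathcal W$ of $\mathcal H_0$ on $\mathrm T_{X_0}$, consider

$$
\begin{gathered}
X_{j+1}=X_j+T(X_j)+N(X_j),\\
N(X)=-\tfrac12X(X^\top X-I_p),\qquad T(X)=-\mathcal W\,\Pi_0\big[g(X)+\mathcal S_0[N(X)]\big].
\end{gathered}\tag{6.1}
$$

The Newton–Schulz component $N$, and its inclusion in the right-hand side of the tangent equation, are taken from [23]. We use the Euclidean metric and freeze the operators at $X_0$.

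**Lemma 6.1.** *Consider an instance in $\mathcal P_{n,p}(\kappa,r)$ with $\kappa\ge2$ and $r\le c/\kappa$. Then $\mathcal H_0\succeq(2\kappa)^{-1}\mathrm{Id}$. If $\|\mathrm{Id}-\mathcal W\mathcal H_0\|\le\rho\le1$ and $\|X_j-X_\star\|_{\rm F}\le r$, then*

$$\|X_{j+1}-X_\star\|_{\rm F}\le(\rho+C\kappa r)\|X_j-X_\star\|_{\rm F}.$$

*Proof.* We have $\|\Pi_0-\Pi_\star\|+\|\mathcal S_0-\mathcal S_\star\|\le Cr$. This gives the bound on $\mathcal H_0$, and hence $\|\mathcal W\|\le4\kappa$.

The polynomial maps $g$ and $N$ vanish at $X_\star$, and their second derivatives are bounded by an absolute constant on $\{\|X\|_2\le2\}$. Let $E=X_j-X_\star$. Differentiation gives

$$\mathrm DN(X_\star)[E]=\Pi_\star[E]-E,\qquad\Pi_\star\mathrm Dg(X_\star)[E]=\Pi_\star\mathcal S_\star[E].$$

Up to errors of size $O(r\|E\|_{\rm F})$, we therefore have $E+N(X_j)=\Pi_0[E]$ and $\Pi_0[g(X_j)+\mathcal S_0[N(X_j)]]=\mathcal H_0\Pi_0[E]$. It follows that

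$$X_{j+1}-X_\star=(\mathrm{Id}-\mathcal W\mathcal H_0)\Pi_0[E]+O(\kappa r\|E\|_{\rm F}),$$

which proves the claim. ∎

**Theorem 6.2 (upper bounds).** *Let $\kappa\ge2$ and $\varepsilon\le1/2$, and consider an instance in $\mathcal P_{n,p}(\kappa,r)$.*

*(i) If $r\le c/\kappa$, iteration (6.1) can be implemented with constant coefficients so that it reaches an $\varepsilon$-accurate point with $O(\sqrt\kappa\log(1/\varepsilon))$ matrix products.*

*(ii) If $r\le c/\kappa^2$ and $\mathcal S_\star\succeq\kappa^{-1}\mathrm{Id}$ on all of $\mathbb R^{n\times p}$, it can be implemented as a $\kappa^{O(1)}$-bounded extended run that reaches an $\varepsilon$-accurate point in $O(\kappa^{1/4}\log(\kappa/\varepsilon))$ steps.*

*Proof.* We use the Chebyshev iteration [18]. For a positive definite system whose preconditioned spectrum lies in $[a,b]$, performing $j$ steps reduces the error in the energy norm by a factor $2\exp(-cj\sqrt{a/b})$.

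(i) The spectrum of $\mathcal H_0$ lies in $[1/(2\kappa),3]$. Without a preconditioner, the same error bound holds in the Frobenius norm. Thus $O(\sqrt\kappa)$ steps, each with $O(1)$ products, define an operator $\mathcal W$ with $\rho=1/4$. By Lemma 6.1, every outer iteration halves the error.

(ii) The smallest eigenvalue of $\mathcal S_0$ is $\lambda_{\min}(A)+\lambda_{\min}(M(X_0))\ge1/(2\kappa)$. Put $\sigma=\frac12(\lambda_{\min}(M(X_0))-\lambda_{\min}(A))$. Then $\tilde A=A+\sigma I$ and $\tilde M=M(X_0)-\sigma I$ have spectra in $[1/(4\kappa),3]$, and $\mathcal S_0[V]=\tilde AV+V\tilde M$.

We precondition this sum by the geometric mean of its two terms,

$$\mathcal K[V]=\tilde A^{1/2}V\tilde M^{1/2}.$$

This is a one-term Kronecker preconditioner [22], used as a constraint preconditioner [11]. For $a,\mu\in[1/(4\kappa),3]$ we have $2\le(a+\mu)/\sqrt{a\mu}\le7\sqrt\kappa$. Hence

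$$2\mathcal K\preceq\mathcal S_0\preceq7\sqrt\kappa\,\mathcal K,$$

and the same inequalities hold for $\Pi_0\mathcal K$ and $\mathcal H_0$ on $\mathrm T_{X_0}$.

Because $\mathcal K$ has a single term, its compression is cheap to invert. Put $P=\tilde M^{-1/2}$ and $F=X_0^\top\tilde A^{-1/2}X_0$. For tangent $Y$, the tangent solution of $\Pi_0\mathcal K[V]=Y$ is $V=\tilde A^{-1/2}(Y-X_0\Sigma)P$, where the symmetric matrix $\Sigma$ solves

$$F\Sigma P+P\Sigma F=2\,\mathrm{sym}(X_0^\top\tilde A^{-1/2}YP).$$

Multiplying by $P^{-1/2}$ on the left and right gives a Sylvester equation for $P^{1/2}\Sigma P^{1/2}$, with both coefficients equal to $P^{-1/2}FP^{-1/2}\succ0$. So one application of the preconditioner takes $O(1)$ extended steps, all $\kappa^{O(1)}$-bounded.

The energy and Frobenius norms differ by a factor $O(\sqrt\kappa)$. Hence $O(\kappa^{1/4}\log\kappa)$ preconditioned Chebyshev steps give $\rho=1/(2\kappa)$, and their iterates remain $\kappa^{O(1)}$-bounded. By Lemma 6.1, each outer iteration divides the error by at least $\kappa$. Thus $\lceil\log(1/\varepsilon)/\log\kappa\rceil$ outer iterations suffice. ∎

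## 7. Conclusions and perspectives

For large $\kappa$ and small $\varepsilon$, Theorems 5.2 and 6.2 show that the worst-case local cost of the Procrustes problem is $\Theta(\sqrt\kappa\log(1/\varepsilon))$ elementary matrix operations. Feasibility can be restored at a doubly exponential rate in the number of products, but within this model optimality cannot be reached faster than linearly, uniformly in the dimension. In particular, no elementary preconditioner improves the worst-case order of second-order landing. With Sylvester solves and a strongly convex Lagrangian, preconditioning lowers the exponent of $\kappa$ from $1/2$ to $1/4$.

Several questions remain. We do not know whether the exponent $1/4$ is optimal in the convex case, or whether the polynomial-dimension bound holds without continuity and boundedness. The exponent $1/3$ in Corollary 5.5 may also be improvable. Finally, our instances have many columns and large absolute constants, so they leave room for faster methods when $p$ is small or the data have further structure.
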